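\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Can Zero-Shot Super-Resolution Recover Frequencies\\ That Are Absent from the Training Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

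\begin{document}
\maketitle

\begin{abstract}
A model performs zero-shot super-resolution if it is trained at a coarse resolution and predicts accurately at a finer one. Known guarantees interpolate between grid points and do not recover frequencies that the coarse grid cannot represent. We show that such frequencies can be learned, and we determine the cost. We consider solution operators of $\partial_tu=Au+f(u)$ on the torus, where the Fourier multiplier $A$ and the polynomial $f$ are both unknown, and where neither the training inputs nor the training outputs contain any frequency above $N$. We first prove that these data determine the operator at every resolution if and only if $f$ is nonlinear. Three grid points per axis suffice. For bounded $A$, we then prove that an error $\eps$ at resolution $N$ implies an error of at most $C\eps^{c/m}$ at resolution $mN$, and that the minimax error from $n$ noisy samples is $n^{-\Theta(1/m)}$. Hence super-resolution by a factor $m$ is achievable exactly when $m=o(\log n)$. Finally, we show that exact data on a $3\times3$ grid at a single output time determine the whole dissipation spectrum of the two-dimensional Navier--Stokes equations.
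\end{abstract}

\section{Introduction}

Operator learning builds surrogates for the solution maps of partial differential equations from examples \citep{kovachki2023}. Fine examples are expensive, so one would like to train on a coarse grid and deploy on a fine one. This is called zero-shot super-resolution \citep{li2021}. \citet{subedi2026} began its theoretical study. They showed that it can fail for discontinuous outputs, and that for H\"older outputs the error on a fine grid is at most a multiple of the error on the coarse grid plus an interpolation term.

The interpolation term does not decrease with the sample size. It is small when the solution has little structure below the training grid, which is also when a finer grid has little to add. The stronger hope behind super-resolution is that a model can learn the dynamics at scales that it has never been shown. Experiments give little support to this hope, and \citet{sakarvadia2025} argue that it asks for generalization out of distribution. In this paper we ask whether the obstacle is a lack of information. Do coarse data determine the fine-scale behavior of an operator, and if so, how many samples are needed?

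We pose the question in a strict form. The training inputs contain no frequency above $N$, and the training outputs are low-pass filtered at $N$, so nothing leaks in through aliasing. The test inputs and outputs contain all frequencies up to $mN$. The learner knows that the data come from an equation $\partial_tu=Au+f(u)$, but knows neither the multiplier $A$ nor the polynomial $f$. We assume no smoothness or parametric form for the symbol of $A$. Its values at high frequencies are unrelated to its values at low frequencies.

Our first result is a dichotomy (Theorem~\ref{thm:dich}). If $f$ is linear, super-resolution is impossible. If $f$ is nonlinear, the coarse data determine the operator at all resolutions, already for $N=1$. The reason is that a nonlinearity moves part of the solution to unobserved frequencies, where $A$ acts on it, and then moves part of the result back.

Our main results give the price of using this effect. For bounded $A$, we prove the generalization bound
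\[
\text{error at resolution } mN\;\le\; C\,(\text{error at resolution } N)^{c/m},
\]
which has no additive term and whose constants are independent of $N$ and $m$ (Theorem~\ref{thm:transfer}). The order $1/m$ of the exponent is optimal. The minimax risk from $n$ noisy samples is $n^{-\Theta(1/m)}$, and least squares attains this order for all $m$ at once (Theorem~\ref{thm:minimax}). Thus every fixed factor of super-resolution can be learned at a polynomial rate, while the number of samples needed grows exponentially with the factor. We extend the generalization bound to differential operators with a doubly logarithmic loss (Theorem~\ref{thm:diff}), and we prove a uniqueness theorem for the Navier--Stokes equations (Theorem~\ref{thm:ns}).

\section{Related Works}

The closest work is that of \citet{subedi2026}, described above. On the empirical side, failures to generalize across resolutions, together with proposed remedies, are reported by \citet{raonic2023}, \citet{li2024} and \citet{gao2025}. Our observation model follows the low-pass experiments of \citet{sakarvadia2025}. Minimax rates for linear operators are obtained by \citet{chen2026}, with an estimator that reads the data at resolutions chosen according to the sample size. Here the training resolution stays fixed. We know of no earlier rate for learning an operator on frequencies that are missing from both its training inputs and its training outputs.

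The idea that nonlinearity improves resolution is older than operator learning. It underlies saturated structured-illumination microscopy \citep{heintzmann2002,gustafsson2005}. In inverse problems, it appears in the higher-order linearization method \citep{kurylev2018,feizmohammadi2020,lassas2021}, from which we take the idea of reading coefficients from the Taylor expansion of the data. \citet{lu2022} showed, for a linearized problem, that a power nonlinearity enlarges the band of stably recoverable frequencies of a potential. \citet{salo2023} recover a coefficient from measurements at one point, using an infinite-dimensional family of inputs. \citet{alberti2026} use a single input and a finite-dimensional unknown, and \citet{cristofol2011} recover reaction coefficients in one dimension from pointwise observations. In our problem, inputs and outputs both lie in a fixed finite-dimensional space of low frequencies, the unknown is an arbitrary multiplier, and the aim is the optimal dependence on the resolution.

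Two further ideas have classical sources. Examining the logarithmic term at a movable singularity is the basis of the Painlev\'e test \citep{weiss1983}. Our Navier--Stokes argument uses the nearest-neighbor structure of the linearization around a sinusoidal flow \citep{meshalkin1961}, and the spreading of a few modes through the frequency lattice, familiar from \citet{hairer2006}.

\section{Problem Formulation}

Let $\T^d=(\R/2\pi\Z)^d$. For $k\in\Z^d$, write $e_k(x)=e^{\ii k\cdot x}$ and $|k|=\max_i|k_i|$. We measure functions in the Wiener norm $\norm v=\sum_k|\hat v(k)|$, which is submultiplicative and dominates the supremum norm. Let $V_N$ be the complex span of $\{e_k:|k|\le N\}$, and let $P_N$ be the Fourier projection onto $V_N$. An element of $V_N$ is equivalent to its values on the uniform grid $\Ycal_N$ with $2N+1$ points per axis. Throughout, $N$ and $m$ are positive integers.

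The ground truth is the solution operator $\G(t,v)=u(t)$, $0\le t\le T$, of
\begin{equation}\label{eq:pde}
\partial_tu=Au+f(u),\qquad u(0)=v,\qquad Ae_k=a(k)e_k,\qquad f(u)=\sum_{j=1}^pf_ju^j .
\end{equation}
Solutions are understood in the mild sense. The equation is real, meaning that $f_j\in\R$ and $a(-k)=\overline{a(k)}$. We normalize $a(0)=0$ by moving a constant into $f_1$.

\begin{definition}
The pair $(A,f)$ is \emph{admissible} if there are $\kappa\ge1$ and $\gamma\ge0$ such that
\[
\operatorname{Re}a(k)\le\kappa\quad\text{and}\quad|a(k)|\le\kappa(1+|k|)^\gamma\qquad\text{for all }k.
\]
For fixed $p\ge2$ and $\kappa$, the class $\Gcal_\gamma$ consists of the solution operators of all such pairs with $\max_j|f_j|\le\kappa$ and $|f_p|\ge1/\kappa$.
\end{definition}

The class $\Gcal_0$ contains the Fisher--KPP and bistable equations with nonlocal dispersal. It can also be viewed as a continuous-depth analogue of a one-channel Fourier neural operator with tied weights and no mode truncation. The Allen--Cahn and Swift--Hohenberg equations correspond to $\gamma=2$ and $\gamma=4$. A second operator $\F$ will always have coefficients $(\tilde A,\tilde f)$ and symbol $\tilde a$.

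Fix $0<\rho\le\frac18e^{-2(p+1)\kappa T}$, which rules out blow-up, and let $B_N$ be the set of real $v\in V_N$ with $\norm v\le\rho$. The error at resolution $N$ is
\[
\Ecal_N(\F,\G):=\sup_{t\in[0,T],\ v\in B_N}\ \frac1{|\Ycal_N|}\sum_{y\in\Ycal_N}\big(P_N\F(t,v)(y)-P_N\G(t,v)(y)\big)^2 .
\]
The average over the grid equals the sum of the squared moduli of the Fourier coefficients. Training takes place at resolution $N$, and the goal is to make $\Ecal_{mN}$ small. Since $\Ecal_{mN}$ is a supremum, a bound on it applies to every test distribution on $B_{mN}$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,p,\kappa,\gamma,T,\rho$, and never on $N$, $m$ or the sample size.

\subsection{Interpolation vs Extrapolation in Frequency}

Passing from $\Ecal_N$ to $\Ecal_{mN}$ adds new frequencies to the inputs and to the outputs. \citet{sakarvadia2025} call this information extrapolation, as opposed to evaluating the same band-limited function on more points. Smoothness of the outputs does not address it. For example, let $v=\rho\cos((N+1)x_1)$. Then $P_Nv=0$, so a method that filters its input to the training resolution and interpolates its prediction cannot distinguish $v$ from $0$.

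\section{Linear and Nonlinear Equations: A Dichotomy}

We begin with exact data.

\begin{theorem}[Coarse Data Determine the Operator If and Only If It Is Nonlinear]\label{thm:dich}
Let $\G$ be the solution operator of an admissible pair $(A,f)$, and let $N\ge1$.
\begin{itemize}
\item[\emph{(i)}] \emph{(Linear equations)} If $\deg f\le1$, there is an admissible pair whose operator $\F$ agrees with $\G$ on $V_N$ at all times, while $\norm{\F(T,v)-\G(T,v)}\ge\norm v$ for $v=\cos((N+1)x_1)$.
\item[\emph{(ii)}] \emph{(Nonlinear equations)} Let $\deg f\ge2$, and let $\F$ come from any admissible pair. Suppose that
\begin{equation}\label{eq:agree}
P_N\F(t,v)=P_N\G(t,v)
\end{equation}
for all $t\in[0,T]$ and all real $v$ in a neighborhood of $0$ in $V_N$. Then $(\tilde A,\tilde f)=(A,f)$.
\item[\emph{(iii)}] \emph{(A single output time)} Let $\deg f\ge2$, and suppose that $f$ has even degree or negative leading coefficient. If \eqref{eq:agree} is assumed only for $t=T$, then $\F(T,v)=\G(T,v)$ for every $v$ with $\norm v<\infty$ whose solution exists up to time $T$.
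\end{itemize}
\end{theorem}

Part (i) shows that super-resolution can be impossible even when all outputs are trigonometric polynomials. In part (iii) with $d=N=1$, the data are a map from a small ball in $\R^3$ to $\R^3$. This map determines the time-$T$ operator on the continuum, including its action on large inputs.

The proof is given in Appendix~\ref{app:dich}. For part (iii), we continue the data analytically in the mean $z$ of the input and let $z\to\infty$. The expansion in this limit has a logarithmic term that is linear in $A$. This term determines $A$ up to a constant drift, and the drifts compatible with the data act trivially at time $T$.

\section{A Generalization Bound Without an Interpolation Term}

Uniqueness does not say how accurately the coarse problem must be solved. The next result does.

\begin{theorem}[Generalization Beyond the Training Band]\label{thm:transfer}
Let $\F,\G\in\Gcal_0$ and $\eps=\Ecal_N(\F,\G)$. Then
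\begin{equation}\label{eq:coef}
\max_j|f_j-\tilde f_j|\le C\eps^c\qquad\text{and}\qquad|a(k)-\tilde a(k)|\le C^{1+|k|/N}\eps^c\quad\text{for all }k\in\Z^d.
\end{equation}
Moreover, for every $m\ge1$,
\begin{equation}\label{eq:transfer}
\Ecal_{mN}(\F,\G)\;\le\sup_{t\in[0,T],\ v\in B_{mN}}\norm{\F(t,v)-\G(t,v)}^2\;\le\;C\eps^{c/m}.
\end{equation}
\end{theorem}

The theorem applies to any estimator with values in $\Gcal_0$. The middle quantity in \eqref{eq:transfer} involves no filter, so the bound holds on every test grid. The proof also allows the training times to be confined to any subinterval of $[0,T]$ of positive length, with constants depending on that subinterval.

We outline the proof, which is in Appendix~\ref{app:transfer}. A frequency of size $jN$ first affects the data at order about $2j$ in the amplitude of the input. One could try to recover the symbol one frequency shell at a time. However, if shell $j$ amplifies the earlier errors by $C^j$, the total loss is $C^{j^2}$, which is too large for \eqref{eq:transfer}. We avoid this recursion. One diagonal of the Taylor expansion in $(t,v)$ depends affinely on $A$, and its generating function can be computed. We continue this function in complex time around the blow-up time of $u'=u^p/(p-1)$. The change after one turn is a residue, from which we extract the $j$th finite differences of the symbol with a loss of only $C^j$. These differences have step size up to $N$, which is why \eqref{eq:coef} depends only on $|k|/N$.

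\subsection{The Minimax Rate}

Let $\mu$ be a probability measure on $B_N$ with a Lebesgue density bounded below by a positive constant. The learner receives $n$ independent samples $(t_i,v_i,w_i)$. Here $t_i$ is uniform on $[0,T]$, the input $v_i\sim\mu$ is independent of $t_i$, and
\[
w_i(y)=P_N\G(t_i,v_i)(y)+\sigma\xi_{i,y},\qquad y\in\Ycal_N,
\]
with $\sigma>0$ and independent standard Gaussian noise $\xi_{i,y}$.

\begin{theorem}[Minimax Rate of Zero-Shot Super-Resolution]\label{thm:minimax}
There is $n_0$, depending on $N,\mu,\sigma$ and the fixed parameters, such that for all $n\ge n_0$ and all $m\ge1$,
\[
c\,n^{-C/m}\;\le\;\inf_{\widehat\F_n}\ \sup_{\G\in\Gcal_0}\E\,\Ecal_{mN}(\widehat\F_n,\G)\;\le\;C\,n^{-c/m}.
\]
The infimum is over all estimators. The upper bound holds for least squares over $\Gcal_0$, which does not depend on $m$. In particular, for fixed $N$ and a sequence $m=m_n$, the minimax risk tends to zero if and only if $m_n=o(\log n)$.
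\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The lower bound uses two operators whose symbols differ only at a pair of frequencies of size $jN$. Their distance at resolution $N$ is exponentially small in $j$. Theorem~\ref{thm:transfer}, applied at resolution $mN$, shows that their distance at that resolution is at least $ce^{-Cj/m}$. These pairs satisfy $\Ecal_{mN}\ge c\,\Ecal_N^{C/m}$ with $\Ecal_N$ arbitrarily small. Hence the exponent in \eqref{eq:transfer} has the right order. In particular, a linear bound of the fine error by the coarse error, of the kind asked for by \citet{subedi2026}, is false in our setting once $m$ is large.

\subsection{Differential Operators}

For unbounded symbols we lose a doubly logarithmic factor in the exponent.

\begin{theorem}\label{thm:diff}
Let $\F,\G\in\Gcal_\gamma$, and suppose that $\Ecal_N(\F,\G)\le\eps$, where $0<\eps\le e^{-CN}$. Then \eqref{eq:coef} and \eqref{eq:transfer} hold with $\eps$ replaced by $\eps^{1/\log\log(1/\eps)}$ and with $|a(k)-\tilde a(k)|$ replaced by $\min\{1,|a(k)-\tilde a(k)|\}$.
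\end{theorem}

The proof, in Appendix~\ref{app:diff}, truncates the symbol and rescales time.

\section{On the Assumption of a Pointwise Nonlinearity}

Nonlinearity and translation equivariance alone are not sufficient. Let $Q$ be the multiplier that equals $1$ for $|k|\le N$ and $2$ otherwise, and put $\F(t,v)=Q^{-1}\G(t,Qv)$. This is the solution operator of the translation-equivariant equation $\partial_tu=Au+Q^{-1}f(Qu)$. It satisfies $P_N\F=P_N\G$ on $V_N$, although on these inputs its output at each frequency above $N$ is half that of $\G$. Some assumption must therefore relate the strength of the interactions at different frequencies. Requiring $f$ to act pointwise does this while leaving the symbol of $A$ free.

\section{When the Nonlinearity Is Advective}

The transport term of a fluid can play the same role. Consider the vorticity equation for mean-zero functions on $\T^2$,
\begin{equation}\label{eq:ns}
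\partial_t\omega+(\nabla^\perp\Delta^{-1}\omega)\cdot\nabla\omega=A\omega,\qquad\omega(0)=v.
\end{equation}
The unknown symbol is real and even, and satisfies $a(k)\le\kappa-|k|^2/\kappa$ for some $\kappa\ge1$. This includes ordinary viscosity, hyperviscosity, and viscosities that vary irregularly from mode to mode.

\begin{theorem}[A $3\times3$ Grid Determines the Dissipation]\label{thm:ns}
Let $\G$ and $\F$ be the solution operators of \eqref{eq:ns} for two such symbols $a$ and $\tilde a$, and fix $T>0$. If $P_1\F(T,v)=P_1\G(T,v)$ for all sufficiently small real mean-zero $v\in V_1$, then $a(k)=\tilde a(k)$ for every $k\ne0$.
\end{theorem}

The proof is in Appendix~\ref{app:ns}. We linearize around a cellular flow and write each Taylor coefficient of the data as a sum over lattice walks. For a suitable coefficient, all walks that reach a new frequency contribute with the same sign.

\section{Discussion and Future Work}

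For the nonlinear equations studied here, coarse data determine the fine-scale dynamics. In the class $\Gcal_0$, extracting them at a factor $m$ takes a number of samples exponential in $m$. This is consistent with the reported failures of zero-shot models, and it gives a quantitative reason to collect some fine data when $m$ is large. Our estimator solves the candidate equation beyond the training band and filters only its output. The guarantees do not cover a network whose internal computations are restricted to the training grid.

Several questions remain open. Theorem~\ref{thm:dich}(iii) and Theorem~\ref{thm:ns} give uniqueness without a rate, and we do not know whether $n^{-\Theta(1/m)}$ persists for a single output time. We also do not know the constant in the exponent, the best dependence of $n_0$ on $N$, or whether the loss in Theorem~\ref{thm:diff} is necessary. Finally, least squares over $\Gcal_0$ is a nonconvex problem, and we have not studied its computational cost.

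\appendix

\section{Preliminaries}

In all proofs we write
\[
q=p-1,\qquad b=1/q,\qquad D=A-\tilde A,\qquad\delta=a-\tilde a,\qquad|u|_N=\max_{|k|\le N}|\hat u(k)|.
\]
For a multiplier $A$, we put $\Gamma^A(y)=A(y^2)-2y\,Ay$.

We use the two-constants theorem \citep[Section~4.3]{ransford1995} in the following form. Let $\Omega\subset\mathbb C$ be a bounded convex open set, $I\subset\Omega$ a closed segment of positive length, and $\Omega'\subset\Omega$ a compact set. There is $\theta>0$, depending only on these sets, such that every holomorphic $h$ with $|h|\le1$ on $\Omega$ and $|h|\le\eta\le1$ on $I$ satisfies $|h|\le\eta^\theta$ on $\Omega'$. We always apply it to one Fourier coefficient at a time, so no constant depends on $\dim V_N$.

\begin{lemma}\label{lem:forward}
Let $\F,\G\in\Gcal_\gamma$.
\begin{itemize}
\item[\emph{(a)}] For $t\in[0,T]$ and complex $v$ with $\norm v<4\rho$, the solution $\G(t,v)$ exists, is holomorphic in $v$, and has norm at most $1/2$. If $\gamma=0$, this holds for complex $|t|<2T$, and $\G$ is jointly holomorphic. The lower bound on $|f_p|$ is not needed here.
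\item[\emph{(b)}] For $M\ge1$, $v\in B_M$ and $t\in[0,T]$,
\[
\norm{\F(t,v)-\G(t,v)}\le C\Big(\max_j|f_j-\tilde f_j|+\sup_k2^{-|k|/M}\min\{1,|\delta(k)|\}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For the times in question, $\norm{e^{tA}}\le e^{\kappa|t|}$. Also $\norm{f(u)}\le p\kappa\norm u$ when $\norm u\le1$. Picard iteration and Gr\"onwall's inequality give a holomorphic solution with $\norm{u(t)}\le e^{(p+1)\kappa|t|}\norm v\le1/2$. This proves (a).

The same argument applies to the submultiplicative norm $\norm v_{(M)}=\sum_k2^{|k|/M}|\hat v(k)|$. For $v\in B_M$ we have $\norm v_{(M)}\le2\rho$, and so $\norm{f(u(t))}_{(M)}\le C$. The two solutions satisfy
\[
u(t)-\tilde u(t)=(e^{tA}-e^{t\tilde A})v+\int_0^t(e^{(t-s)A}-e^{(t-s)\tilde A})f(u)\,ds+\int_0^te^{(t-s)\tilde A}\big(f(u)-\tilde f(\tilde u)\big)\,ds.
\]
Since $|e^{ta(k)}-e^{t\tilde a(k)}|\le C\min\{1,|\delta(k)|\}$, the first two terms are bounded by $C$ times the supremum in (b). The last integrand has norm at most $C\max_j|f_j-\tilde f_j|+C\norm{u-\tilde u}$. Gr\"onwall's inequality proves (b).
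\end{proof}

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}

\subsection{Proof of parts (i) and (ii)}

For (i), replace $a(k)$ by a large real number at $k=\pm(N+1,0,\dots,0)$. Fourier modes evolve independently, so nothing changes on $V_N$.

For (ii), use constant inputs and differentiate at $t=0$ to get $f=\tilde f$. Both operators then belong to a common class $\Gcal_\gamma$, and $\Ecal_N(\F,\G)=0$ if $\rho$ is small enough. Letting $\eps\to0$ in Theorem~\ref{thm:diff}, whose proof does not use the present theorem, gives $a=\tilde a$.

\subsection{Proof of part (iii)}

We may take $N=1$. Let $p=\deg f$. If $p$ is even, the substitution $u\mapsto-u$ changes the sign of $f_p$. Thus we may assume $f_p<0$.

\medskip\noindent\textbf{Step 1: the nonlinearity and the resolved modes.}
Constant inputs $z$ show that the time-$T$ maps of $z'=f(z)$ and $z'=\tilde f(z)$ agree near $0$. Their linear terms give $f_1=\tilde f_1$. If $j\ge2$ were the first index with $f_j\ne\tilde f_j$, their coefficients of $z^j$ would differ by
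\[
(f_j-\tilde f_j)\int_0^Te^{f_1(T-s)+jf_1s}\,ds\ne0.
\]
Hence $f=\tilde f$. The term of the data that is linear in $v$ now gives
\begin{equation}\label{eq:lowmodes}
P_1e^{TA}=P_1e^{T\tilde A}.
\end{equation}

\noindent\textbf{Step 2: continuation in the mean.}
Fix a real $w\in V_1$. For $z>0$, let $u=\sum_{j\ge0}s^ju_j(t;z)$ be the formal power series in $s$ that solves \eqref{eq:pde} with initial value $z(1+sw)$. The term $u_0$ solves the scalar equation. It exists for all positive times because $f(0)=0$ and $f_p<0$. For $j\ge1$, the term $u_j$ solves a linear differential equation in the finite-dimensional space $V_j$, with coefficients and source polynomial in $u_0,\dots,u_{j-1}$. Thus $u_j(T;z)$ is real analytic in $z\in(0,\infty)$. For small $z$ it is the $j$th Taylor coefficient of $s\mapsto\G(T,z(1+sw))$. By the identity theorem,
\begin{equation}\label{eq:allz}
P_1u(T)=P_1\tilde u(T)\quad\text{as formal series in $s$, for every }z>0.
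\end{equation}

\noindent\textbf{Step 3: the logarithmic term.}
Let $z_*$ be the largest real zero of $f$. The function $\theta(z)=\int_z^\infty|f(u)|^{-1}du$ is an analytic bijection from $(z_*,\infty)$ to $(0,\infty)$. Its inverse $\psi$ satisfies $\psi'=f(\psi)\ne0$. Since $z^q\theta(z)$ is analytic and nonzero at $z=\infty$, we have $\psi(\tau)=\tau^{-b}g(\tau^b)$ for small $\tau$, with $g$ analytic and $g(0)\ne0$. Therefore, on $(0,T+1]$,
\begin{equation}\label{eq:psi}
\frac{\psi''(\tau)}{\psi'(\tau)}=-\frac{1+b}\tau+O(\tau^{b-1}),\qquad\frac{\psi^{(l)}(\tau)}{\psi'(\tau)}=O(\tau^{1-l})\quad(l\ge1).
\end{equation}

Put $\eps=\theta(z)$ and let $z\to\infty$. Below, each $O(\cdot)$ is meant separately for each coefficient in $s$, uniformly in $t\in[0,T]$. The $j$th coefficient lies in $V_j$, where $A$ is bounded and $e^{tA}=I+O(t)$.

Write $u=\psi(\tau+\eta)$ with $\tau=t+\eps$. Then $\eta$ is a formal series in $s$ with no constant term. Its initial value does not depend on $A$, and
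\[
\eta(0)=\theta(z(1+sw))-\theta(z)=\eps\big(y+O(\eps^b)\big),\qquad y:=(1+sw)^{-q}-1.
\]
Since $A1=0$, Taylor expansion and \eqref{eq:psi} give
\[
\partial_t\eta=\frac{A[\psi(\tau+\eta)]}{\psi'(\tau+\eta)}=A\eta+\frac{\psi''(\tau)}{2\psi'(\tau)}\Gamma^A(\eta)+\sum_{i+l\ge3}c_{il}(\tau)\,\eta^iA(\eta^l),\qquad c_{il}(\tau)=O(\tau^{1-i-l}).
\]
The $j$th coefficient of the nonlinear terms is a finite sum that involves only lower coefficients of $\eta$. Moreover, $\int_0^T\eps^l\tau^{1-l}dt$ is $O(\eps^2\log(1/\eps))$ for $l=2$ and $O(\eps^2)$ for $l\ge3$. Duhamel's formula and induction on $j$ therefore give $\eta=O(\eps)$ and
\[
\eta(t)=e^{tA}\eta(0)+O(\eps^2\log(1/\eps))=\eps\big(y+O(t+\eps^{b/2})\big).
\]
Insert this in Duhamel's formula once more. The terms with $i+l\ge3$ contribute $O(\eps^2)$. So do the errors in the quadratic term, because $t/\tau$, $\eps^{b/2}/\tau$ and $\tau^{b-1}$ have bounded integrals over $[0,T]$. Hence
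\[
\eta(T)=e^{TA}\eta(0)-\tfrac{1+b}2\,\eps^2\log(1/\eps)\,e^{TA}\Gamma^A(y)+O(\eps^2).
\]
Also $u(T)=\psi(T+\eps)+\psi'(T+\eps)\eta(T)+O(\eps^2)$. Subtract the same expansion for $\tilde A$, and use \eqref{eq:lowmodes} and \eqref{eq:allz}. Dividing by $\eps^2\log(1/\eps)$ and letting $\eps\to0$, we obtain
\begin{equation}\label{eq:gammazero}
P_1\Gamma^D(y)=0\quad\text{as a formal series in $s$, for every real }w\in V_1.
\end{equation}

\noindent\textbf{Step 4: recovering the symbol.}
The coefficient of $s^2$ in \eqref{eq:gammazero} gives $P_1\Gamma^D(w)=0$. By polarization and complex linearity, $\delta(k+l)=\delta(k)+\delta(l)$ whenever $|k|,|l|,|k+l|\le1$. Since $\delta(-k)=\overline{\delta(k)}$, there is $\nu\in\R^d$ with $\delta(k)=\ii\nu\cdot k$ for $|k|\le1$. By \eqref{eq:lowmodes}, $T\nu\in2\pi\Z^d$.

Let $D'=D-\nu\cdot\nabla$, with symbol $\delta'$. The product rule gives $\Gamma^{D'}=\Gamma^D$, and $P_1D'=0$. Thus \eqref{eq:gammazero} becomes $P_1(y\,D'y)=0$. Suppose that $\delta'\ne0$, and choose $k$ with $\delta'(k)\ne0$ and $\sum_i|k_i|$ minimal. Let $k^\circ=(\operatorname{sign}k_i)_i$, which differs from $k$. Take $w=\sum_{i:k_i\ne0}2z_i\cos x_i$, and absorb $s$ into the variables $z_i$. Then
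\[
\sum_l\delta'(l)\,\hat y(l)\,\hat y(k^\circ-l)=0,
\]
where only vectors $l$ supported on $\{i:k_i\ne0\}$ occur. For such $l\ne0$, the power series $\hat y(l)$ is divisible by $\prod_iz_i^{|l_i|}$, and this monomial has a nonzero coefficient by the multinomial theorem.

Consider the monomial $\prod_{i:k_i\ne0}z_i^{2|k_i|-1}$ in the sum. An index $l$ can contribute only if $|l_i|+|k^\circ_i-l_i|\le2|k_i|-1$ for each such $i$, which forces $l_i=k_i$ or $|l_i|<|k_i|$. By minimality only $l=k$ contributes, and its contribution is nonzero. This is a contradiction.

Hence $\tilde A=A-\nu\cdot\nabla$, and $\F(t,v)(x)=\G(t,v)(x-t\nu)$. Since $T\nu\in2\pi\Z^d$, the two operators agree at time $T$. \qed

\section{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

\subsection{A linear inversion lemma}

The equation $\partial_tu=u^p/q$ has the solution $v(1-tv^q)^{-b}$. Let $A$ be a bounded multiplier with $A1=0$. By variation of constants, the derivative at $\lambda=0$ of the solution of $\partial_tu=\lambda Au+u^p/q$ is
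\begin{equation}\label{eq:Phi}
\Phi^A(t,v)=(1-tv^q)^{-1-b}\int_0^t(1-sv^q)^{1+b}\,A\big[v(1-sv^q)^{-b}\big]\,ds=:\sum_{r\ge0}t^{r+1}S_r^A(v).
\end{equation}
The term $S_r^A(v)$ is linear in $A$ and homogeneous of degree $qr+1$ in $v$, and $S_r^A(1)=0$. Cauchy's estimate on $|t|=1/2$ gives
\begin{equation}\label{eq:Sbound}
\norm{S_r^A(v)}\le C\,2^r\sup_k|a(k)|\qquad\text{for }\norm v\le1.
\end{equation}

\begin{lemma}\label{lem:key}
Let $D$ be a multiplier with symbol $\delta$, where $\delta(0)=0$ and $\sup_k|\delta(k)|\le1$. Let $B\ge1$ and $0\le\eta\le1$. Suppose that
\[
|S_r^D(v)|_N\le B^{r+1}\eta\qquad\text{for all }r\ge0\text{ and all }v\in V_N\text{ with }\norm v\le1.
\]
Then $|\delta(k)|\le C^{1+|k|/N}\eta^c$ for all $k$, where $c$ and $C$ depend only on $d,p,B$.
\end{lemma}

\begin{proof}
\textbf{Step 1: one turn around the singularity.}
Define $r_0>0$ by $(1-r_0)^{-q}=9/8$. Let $v=1+w$, where $w\in V_N$ and $\norm w\le r_0$, and put $y=v^{-q}-1$. Then $\norm y\le1/8$ and $v=(1+y)^{-b}$. Summing the hypothesis gives $|\Phi^D(t,v)|_N\le C\eta$ for $0\le t\le t_0:=2^{-q-1}/B$.

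Set $\tau=1-t$ and $\xi=1-s$. Since $1-sv^q=v^q(\xi+y)$, formula \eqref{eq:Phi} becomes
\[
\tau^{1+b}\,\Phi^D(t,v)=(1+y/\tau)^{-1-b}\int_\tau^1J(\xi)\,d\xi,\qquad J(\xi):=\xi\,(1+y/\xi)^{1+b}\,D\big[(1+y/\xi)^{-b}\big].
\]
The binomial series define $J$ as a single-valued holomorphic function on $|\xi|>1/8$. Since $D1=0$, its Laurent coefficient of $\xi^{-1}$ is $\frac12b(1+b)\Gamma^D(y)$. Define
\[
\Psi(\zeta)=(1+e^{-\zeta}y)^{-1-b}\int_0^\zeta J(e^{\zeta'})e^{\zeta'}d\zeta',\qquad-\log4<\operatorname{Re}\zeta<1,\quad|\operatorname{Im}\zeta|<5\pi.
\]
On this rectangle $\Psi$ is holomorphic and $\norm\Psi\le C$. On the segment $[\log(1-t_0),0]$ we have $|\Psi|_N\le C\eta$. By the two-constants theorem, $|\Psi(\zeta)|_N\le C\eta^c$ when $\operatorname{Re}\zeta=-\log2$ and $0\le\operatorname{Im}\zeta\le4\pi$. With $\tau=e^\zeta$,
\[
\Psi(\zeta+2\pi\ii)-\Psi(\zeta)=\pi\ii\,b(1+b)\,(1+y/\tau)^{-1-b}\,\Gamma^D(y).
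\]
Thus $|(1+y/\tau)^{-1-b}\Gamma^D(y)|_N\le C\eta^c$ on the whole circle $|\tau|=1/2$. Take the Laurent coefficient of $\tau^{-l}$, and use $|\binom{-1-b}l|\ge1$, to get
\[
|y^l\,\Gamma^D(y)|_N\le C\,2^{-l}\eta^c\qquad(l\ge0).
\]
For $j\ge2$, we have $v^{j-1+2q}=(1+y)^{-\alpha_j}$ with $\alpha_j=b(j-1)+2\le j+1$. Since $\sum_l|\binom{-\alpha_j}l|2^{-l}=2^{\alpha_j}$,
\begin{equation}\label{eq:weighted}
|v^{j-1+2q}\,\Gamma^D(y)|_N\le C\,2^j\eta^c.
\end{equation}

\noindent\textbf{Step 2: extracting finite differences.}
For a power series $H(\alpha,\beta)=\sum H_{il}\alpha^i\beta^l$, write $H[w]=\sum H_{il}\,w^iD(w^l)$. Since $D1=0$, the function $\Gamma^D(y)$ corresponds to the series $((1+\beta)^{-q}-(1+\alpha)^{-q})^2$. Let
\[
\chi(X)=\big((1+X)^{-q}-1\big)^2=\sum_{i\ge2}\chi_iX^i.
\]
The series being squared has nonzero integer coefficients of alternating sign in all positive degrees, so $|\chi_i|\ge1$ for $i\ge2$. The function in \eqref{eq:weighted} is $H[w]$ for
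\[
H=(1+\alpha)^{j-1}\chi\Big(\frac{\beta-\alpha}{1+\alpha}\Big)=\sum_{i\ge2}\chi_i\,(\beta-\alpha)^i(1+\alpha)^{j-1-i}.
\]
The terms with $i<j$ are polynomials of degree $j-1$. The terms with $i>j$ vanish to order greater than $j$. Hence the homogeneous part of degree $j$ is exactly $\chi_j(\beta-\alpha)^j$. Cauchy's estimate in $w$ gives
\begin{equation}\label{eq:increment}
\big|(\beta-\alpha)^j[w]\big|_N\le C^j\eta^c\norm w^j\qquad(w\in V_N).
\end{equation}
This also holds for $j=1$, because $(\beta-\alpha)[w]=Dw=S_0^D(w)$.

The polynomial $w\mapsto(\beta-\alpha)^j[w]$ comes from a symmetric $j$-linear form. The value of this form at $x$ is obtained by applying $D$ to $x'\mapsto\prod_i(w_i(x')-w_i(x))$ and evaluating at $x'=x$. By the polarization formula, the form obeys the bound \eqref{eq:increment} on unit vectors, up to a factor $j^j/j!\le e^j$. Let $(E_h\delta)(k)=\delta(k+h)$ and $\nabla_h=E_h-I$. On $w_i=e_{h_i}$, the form equals $(\nabla_{h_1}\cdots\nabla_{h_j}\delta)(0)\,e_{h_1+\dots+h_j}$. Therefore
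\begin{equation}\label{eq:diffs}
|(\nabla_{h_1}\cdots\nabla_{h_j}\delta)(0)|\le C^j\eta^c\qquad\text{if all }|h_i|\le N\text{ and }|h_1+\dots+h_j|\le N.
\end{equation}
This holds for $j=0$ as well, since $\delta(0)=0$.

\medskip\noindent\textbf{Step 3: summing the differences.}
For $h\in\Z^d$, put $U_h=\nabla_h\nabla_{-h}=2I-E_h-E_{-h}$. Then
\[
E_h=I-U_h-\nabla_{-h},\qquad E_h^{l+1}=(2I-U_h)E_h^l-E_h^{l-1}.
\]
By induction, $E_h^l=X_l(U_h)+\nabla_{-h}Y_l(U_h)$, where $X_l$ and $Y_l$ are polynomials of degree at most $l$ whose coefficients have total absolute sum at most $4^l$.

Given $k$, let $l_i=\lfloor|k_i|/N\rfloor$. Let $h^i$ be $\pm N$ times the $i$th unit vector, with the sign of $k_i$ (either sign if $k_i=0$). Put $k'=k-\sum_il_ih^i$. Then
\[
E_k=(I+\nabla_{k'})\prod_{i=1}^d\Big(X_{l_i}(U_{h^i})+\nabla_{-h^i}Y_{l_i}(U_{h^i})\Big).
\]
Expand this product. Each term has at most $1+d+2d|k|/N$ differences, all with steps of size at most $N$. The steps within each $U_{h^i}$ cancel. Hence the $i$th coordinate of the sum of the steps is one of $0$, $k'_i$, $-h^i_i$ and $k'_i-h^i_i$. These numbers lie in $[-N,N]$, because $k'_i$ lies between $0$ and $h^i_i$. Thus \eqref{eq:diffs} applies to every term. The coefficients have total absolute sum at most $2\cdot4^{d|k|/N}$. Since $\delta(k)=(E_k\delta)(0)$, the lemma follows.
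\end{proof}

\subsection{Reduction to the lemma}

By Lemma~\ref{lem:forward}(a), $\eps\le1$. Write $\G(t,v)=\sum_{r,j}t^r\G^{r,j}(v)$, where $\G^{r,j}$ is homogeneous of degree $j$, and similarly for $\F$.

\medskip\noindent\textbf{Step 1: the Taylor coefficients are close.}
Let $v\in V_N$ with $\norm v\le\rho$, and write $v=v_1+\ii v_2$ with $v_1,v_2\in B_N$. For $t\in[0,T]$, the function $\zeta\mapsto(\F-\G)(t,(v_1+\zeta v_2)/2)$ is holomorphic with norm at most $1$ on $|\zeta|<2$. On $[-1,1]$, its seminorm $|\cdot|_N$ is at most $\sqrt\eps$. The two-constants theorem at $\zeta=\ii$ gives
\begin{equation}\label{eq:complexv}
|(\F-\G)(t,v/2)|_N\le\eps^c.
\end{equation}
A second application, in the disc $|t|<2T$, extends \eqref{eq:complexv} to complex $|t|\le T$ with a smaller $c$. Cauchy's estimates then give
\begin{equation}\label{eq:taylor}
|\F^{r,j}(v)-\G^{r,j}(v)|_N\le C^{r+j}\eps^c\qquad(v\in V_N,\ \norm v\le1).
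\end{equation}

\noindent\textbf{Step 2: one diagonal is affine in $A$.}
Since $\G^{1,j}(1)=f_j$, estimate \eqref{eq:taylor} gives $|f_j-\tilde f_j|\le C\eps^c$.

For a polynomial map $\Theta$, let $(\Lcal_A\Theta)(v)=\Theta'(v)[Av]$ and $(\Lcal_j\Theta)(v)=\Theta'(v)[v^j]$. The coefficient of $t^{r+1}$ in $\G$ is
\[
\frac1{(r+1)!}\Big(\Lcal_A+\sum_{j=1}^pf_j\Lcal_j\Big)^{r+1}\mathrm{id}.
\]
The operator $\Lcal_A$ preserves the degree, and $\Lcal_j$ raises it by $j-1\le q$. A word of $r+1$ letters that raises the degree by $qr$ therefore contains $\Lcal_A$ at most once. If it contains $\Lcal_A$, all its other letters are $\Lcal_p$. For $f=u^p/q$, the words of this second kind make up $S_r^A$, by its definition. Words without $\Lcal_A$ give multiples of $v^{qr+1}$. Consequently,
\begin{equation}\label{eq:diagonal}
(qf_p)^r\,S_r^A(v)=\G^{r+1,qr+1}(v)-\G^{r+1,qr+1}(1)\,v^{qr+1}.
\end{equation}
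Here the scalar in front of $v^{qr+1}$ was identified using $S_r^A(1)=0$. Now write
\[
(qf_p)^rS_r^D=\big((qf_p)^rS_r^A-(q\tilde f_p)^rS_r^{\tilde A}\big)-\big((qf_p)^r-(q\tilde f_p)^r\big)S_r^{\tilde A}.
\]
The first term is controlled by \eqref{eq:taylor} and \eqref{eq:diagonal}. The second is controlled by \eqref{eq:Sbound} and the bound on $f_p-\tilde f_p$. Since $|f_p|\ge1/\kappa$, we obtain
\[
|S_r^D(v)|_N\le C^{r+1}\eps^c\qquad(r\ge0,\ v\in V_N,\ \norm v\le1).
\]
Lemma~\ref{lem:key}, applied to $D/(2\kappa)$, completes the proof of \eqref{eq:coef}.

\medskip\noindent\textbf{Step 3: the error at resolution $mN$.}
Let $C_0\ge2$ be the constant in \eqref{eq:coef}, and let $\vartheta=1/(m\log_2C_0)\le1$. Since $\min\{1,x\}\le x^\vartheta$,
\[
\min\{1,|\delta(k)|\}\le\big(C_0^{1+|k|/N}\eps^c\big)^\vartheta\le2\cdot2^{|k|/(mN)}\eps^{c\vartheta}.
\]
Lemma~\ref{lem:forward}(b) with $M=mN$ gives the second inequality in \eqref{eq:transfer}. The first holds because the $\ell^2$ norm of the Fourier coefficients is at most their $\ell^1$ norm. \qed

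\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\subsection{The lower bound}

Let $f(u)=u^p$. Let $\G_0$ have symbol $0$, and let $\G_1$ have symbol $-1$ at $\pm(jN,0,\dots,0)$ and $0$ elsewhere. Both operators lie in $\Gcal_0$. By Lemma~\ref{lem:forward}(b),
\[
\norm{\G_0(t,v)-\G_1(t,v)}\le C2^{-j}\qquad(t\in[0,T],\ v\in B_N).
\]
On the other hand, \eqref{eq:coef} with $mN$ in place of $N$ gives $1\le C^{1+j/m}\,\Ecal_{mN}(\G_0,\G_1)^c$. Hence
\[
\Ecal_{mN}(\G_0,\G_1)\ge c\,e^{-Cj/m}.
\]

Take $j=\lceil\log_2n\rceil$. The Kullback--Leibler divergence between the two laws of the sample is at most $Cn|\Ycal_N|4^{-j}/\sigma^2\le C|\Ycal_N|/(\sigma^2n)$. For $n\ge n_0$, Pinsker's inequality bounds their total variation distance by $1/2$. So every test between them errs with probability at least $1/4$ under one of the two laws.

We finish with Le Cam's argument \citep[Chapter~2]{tsybakov2009}. The function $\Ecal_{mN}^{1/2}$ is a pseudometric. Given an estimator, consider the test that selects the nearer of $\G_0$ and $\G_1$. When this test errs, the estimator has error at least $\Ecal_{mN}(\G_0,\G_1)/4$. Its maximal risk is therefore at least $\Ecal_{mN}(\G_0,\G_1)/16\ge cn^{-C/m}$.

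\subsection{The upper bound}

The class $\Gcal_0$ is compact and metrizable under coefficientwise convergence, and the empirical squared loss is continuous by Lemma~\ref{lem:forward}(b). Let $\widehat\F_n$ be a measurable minimizer. Put $g_\F=P_N(\F-\G)$ and
\[
L_n(\F)=\frac1{n|\Ycal_N|}\sum_{i=1}^n\sum_{y\in\Ycal_N}\Big(g_\F(t_i,v_i)(y)^2-2\sigma\xi_{i,y}\,g_\F(t_i,v_i)(y)\Big).
\]
For fixed $\F$, let $L(\F)=\E L_n(\F)$. This is the mean squared error on the training distribution. By the definition of the estimator, $L_n(\widehat\F_n)\le L_n(\G)=0$.

By Lemma~\ref{lem:forward}(b), specifying $f$ and the values $a(k)$ for $|k|\le N\log_2n$ to accuracy $1/n$ specifies the operator on $[0,T]\times B_N$ to accuracy $C/n$. Thus $\Gcal_0$ has a $C/n$-net in the uniform norm on this set, whose cardinality has logarithm at most $CN^d(\log n)^{d+1}$. Since $|g_\F|\le1$, the variable $L_n(\F)-L(\F)$ is sub-Gaussian with parameter $C(1+\sigma)/\sqrt n$. The maximal inequality over the net gives, for $n\ge n_0$,
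\[
\E L(\widehat\F_n)\le\E\sup_\F\big(L(\F)-L_n(\F)\big)\le C(1+\sigma)\sqrt{\frac{N^d(\log n)^{d+1}}n}\le n^{-1/3}.
\]

It remains to pass from $L$ to $\Ecal_N$. The set $[0,T]\times B_N$ is a convex body of dimension $s=1+|\Ycal_N|$. Let $h$ be a Fourier coefficient of $g_\F$, viewed as a function on this body. By Lemma~\ref{lem:forward}(a) and Cauchy's estimates, $\norm h_{H^{2s}}\le C_N$. The Sobolev embedding and interpolation inequalities \citep[Chapters~4 and~5]{adams2003} give
\[
\norm h_{L^\infty}^2\le C_N\norm h_{H^s}^2\le C_N\norm h_{L^2}\norm h_{H^{2s}}\le C_N\norm h_{L^2}.
\]
The density of $\mu$ is bounded below, so $\Ecal_N(\F,\G)\le C_{N,\mu}L(\F)^{1/2}$. After increasing $n_0$, we obtain $\E\,\Ecal_N(\widehat\F_n,\G)\le n^{-1/7}$, uniformly in $\G$. We may take $c\le1$ in \eqref{eq:transfer}. Jensen's inequality then gives $\E\,\Ecal_{mN}(\widehat\F_n,\G)\le Cn^{-c/(7m)}$ for every $m$. \qed

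\section{Proof of Theorem \ref{thm:diff}}\label{app:diff}

Let $R\ge1$ be an integer, $K=(qR+1)N$ and $\lambda=(1+K)^\gamma$. For $v\in V_N$ and $j\le qR+1$, the part of the solution of degree $j$ in $v$ involves only frequencies up to $K$. It is therefore unchanged when $A$ is replaced by $AP_K$. In the time variable $\lambda t$, the truncated equation has coefficients $AP_K/\lambda$ and $f/\lambda$, which are bounded by $\kappa$. By Lemma~\ref{lem:forward}(a), its solution is holomorphic with norm at most $1/2$ for $|t|<2T/\lambda$ and $\norm v<4\rho$. The same holds for $(\tilde A,\tilde f)$.

The proof of \eqref{eq:complexv} for real $t$ applies to the original operators. Take the part of degree $j$ in $v$, and then apply the two-constants theorem in the variable $\lambda t$. This gives \eqref{eq:taylor} for the truncated operators and $j\le qR+1$, with an additional factor $\lambda^r$. The argument that follows \eqref{eq:taylor} now yields
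\[
\max_j|f_j-\tilde f_j|\le C\lambda\eps^c,\qquad|S_r^{DP_K}(v)|_N\le C^{r+1}\lambda^{r+2}\eps^c\quad(r\le R,\ v\in V_N,\ \norm v\le1).
\]
For $r>R$, estimate \eqref{eq:Sbound} gives $|S_r^{DP_K}(v)|_N\le C\lambda\,4^r\,2^{-R}$.

Let $\ell=\log(1/\eps)$ and $R=\lfloor c_1\ell/\log\ell\rfloor$. By hypothesis, $\ell$ exceeds both $N$ and a constant of our choice, so $\log\lambda\le C\log\ell$. If the constant $c_1$ is small enough, then $\lambda^{R+2}\eps^c\le2^{-R}$. Lemma~\ref{lem:key} therefore applies to $DP_K/(2\kappa\lambda)$ with $\eta=2^{-R}$, and gives
\[
|\delta(k)|\le\lambda\,C^{1+|k|/N}2^{-cR}\qquad(|k|\le K).
\]
Since $\lambda\le\ell^C$, the factor $\lambda$ is absorbed by decreasing $c$. For $|k|>K$ we have $1\le2^{|k|/N}2^{-R}$. Hence
\[
\max_j|f_j-\tilde f_j|\le C2^{-R},\qquad\min\{1,|\delta(k)|\}\le C^{1+|k|/N}2^{-cR}\quad\text{for all }k.
\]
As $2^{-R}\le2\eps^{c/\log\ell}$, this is the claimed version of \eqref{eq:coef}. The last step of Appendix~\ref{app:transfer} gives the claimed version of \eqref{eq:transfer}. \qed

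\section{Proof of Theorem \ref{thm:ns}}\label{app:ns}

The nonlinearity in \eqref{eq:ns} is the divergence of a bilinear map that is bounded in the Wiener norm, and $\norm{\nabla e^{tA}}\le Ct^{-1/2}$ on $(0,T]$. The contraction principle therefore gives solutions on $[0,T]$ that depend analytically on small data. The linear term of the data gives $a(k)=\tilde a(k)$ for $|k|=1$.

\medskip\noindent\textbf{Expansion in walks.}
Take $v=2z_1\cos x_1+2z_2\cos x_2$. The nonlinearity vanishes on functions of this form, because $\Delta v=-v$. Hence the solution is $e^{tA}v$. Linearize around it in the direction $e_\alpha$, where $\alpha\in\{\pm1\}^2$. By complex linearity, the data determine the Fourier coefficient of the linearized solution at time $T$ at each frequency $\alpha'\in\{\pm1\}^2$.

In the linearized equation, a background mode $h\in\{(\pm1,0),(0,\pm1)\}$ sends frequency $l$ to frequency $l+h$ with coefficient
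\[
\beta(h,l)=-(h_1l_2-h_2l_1)\Big(1-\frac1{l_1^2+l_2^2}\Big).
\]
Iterate Duhamel's formula. The coefficient of $z_1^{j_1}z_2^{j_2}$ in the observed quantity is a finite sum over nearest-neighbor walks $\alpha=l^0,l^1,\dots,l^j=\alpha'$ in $\Z^2\setminus\{0\}$ with $j_i$ steps parallel to axis $i$. With $h^r=l^r-l^{r-1}$, $t_0=0$ and $t_{j+1}=T$, a walk has weight
\[
\prod_{r=1}^j\beta(h^r,l^{r-1})\int_{0<t_1<\dots<t_j<T}\exp\Big(\sum_{r=0}^ja(l^r)(t_{r+1}-t_r)+\sum_{r=1}^ja(h^r)t_r\Big)\,dt .
\]
The integral is strictly increasing in $a(k)$ if the walk visits $k$. This gives the following criterion. Suppose that $a=\tilde a$ is already known at every frequency other than $k$ that these walks visit. Suppose also that some walk through $k$ has nonzero weight, and that all such walks have weights of the same sign. Then $a(k)=\tilde a(k)$.

\medskip\noindent\textbf{Frequencies off the axes.}
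Let $k_1k_2\ne0$ and $|k|\ge2$. Choose $\alpha=\alpha'=(\operatorname{sign}k_1,\operatorname{sign}k_2)$ and $j_i=2(|k_i|-1)$. Every visited frequency $l$ satisfies $|l_i-\alpha_i|\le|k_i|-1$. Hence $l=k$ or $|l_1|+|l_2|<|k_1|+|k_2|$.

A walk through $k$ goes from $\alpha$ to $k$ and back along shortest paths. It stays in the open quadrant of $k$ and uses each of the four step directions a fixed number of times. In this quadrant, $\beta(h,l)$ is nonzero and its sign depends only on $h$. Thus all walks through $k$ have nonzero weights of the same sign.

\medskip\noindent\textbf{Frequencies on the axes.}
Let $k=(k_1,0)$ with $|k_1|\ge2$. Choose $\alpha=(\operatorname{sign}k_1,1)$, $\alpha'=(\operatorname{sign}k_1,-1)$, $j_1=2(|k_1|-1)$ and $j_2=2$. The walks stay in the rows $l_2\in\{1,0,-1\}$. In row $0$ they visit only $k$ and points with $|l_1|<|k_1|$. A horizontal step in row $0$ has $\beta=0$. Hence exactly one walk through $k$ has nonzero weight. It goes out along row $1$, steps down twice, and returns along row $-1$. The other axis is treated in the same way.

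\medskip\noindent\textbf{Order of the induction.}
First apply the criterion to the frequencies $(k_1,\pm1)$, by induction on $|k_1|$. Their walks have $j_2=0$ and stay in one row. Treat the frequencies $(\pm1,k_2)$ likewise. Next treat the two axes, by induction on $|k|$. Finally treat all remaining frequencies, by induction on $|k_1|+|k_2|$. At each stage the other visited frequencies are already known, so $a(k)=\tilde a(k)$ for all $k\ne0$. \qed

\end{document}
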